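\documentclass{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\rdf}{\ensuremath{\rho\mathrm{df}_\bot}}
\newcommand{\subc}{\mathsf{sc}}
\newcommand{\subp}{\mathsf{sp}}
\newcommand{\dc}{\bot_{\mathsf c}}
\newcommand{\dpp}{\bot_{\mathsf p}}
\newcommand{\dt}[1]{\langle #1\rangle}
\newcommand{\ment}{\models_{\min}}
\newcommand{\ient}{\vdash_{in}}
\newcommand{\Clm}{\mathsf{Cl}_{\min}}
\newcommand{\Cli}{\mathsf{Cl}_{in}}
\newcommand{\lk}{\rightsquigarrow}
\newcommand{\Th}{\ensuremath{\Theta_2^p}}
\newcommand{\De}{\ensuremath{\Delta_2^p}}

\begin{document}
\begin{frontmatter}

\title{The Exact Complexity of the Inheritance-Based Closure for Defeasible RDFS}
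\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casini and Straccia equipped \rdf, a fragment of RDFS extended with disjointness, with two non-monotonic entailment relations. One is Rational Closure (RC). The other is an inheritance-based closure, which counters the drowning problem of RC by applying RC to the triples on the paths between two terms. Both were stated to be decidable in polynomial time.

We determine the complexity of the second relation as it is defined, that is, with paths that never repeat a triple. It is not polynomial unless $\mathrm P=\mathrm{NP}$. Allowing repetitions gives a polynomial relation, but a different one, in which drowning returns on the standard penguin example.

Our results are:
(i) inheritance-based entailment is \Th-complete;
(ii) its iteration to a fixed point, proposed to obtain idempotence, is \De-complete, like lexicographic entailment for Horn defaults;
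(iii) both lower bounds hold for acyclic class hierarchies of constant depth with disjointness; and
(iv) for a fixed schema, inheritance-based entailment lies in the Boolean hierarchy, can be hard for any of its levels, and is coNP-hard already with six defeasible triples.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent \emph{Rational Closure} (RC)~\cite{LM92} is a basic construction for reasoning with exceptions. Casini and Straccia~\cite{CS} brought it to \rdf, the minimal RDFS of~\cite{MPG09} with disjointness added. RC suffers from the \emph{drowning problem}: a class that is exceptional in one respect inherits no typical property of its superclass.

\begin{example}\label{ex:intro}
Suppose that we are told the following.
\begin{center}
\begin{tabular}{ll}
(1) & Penguins are birds.\\
(2) & Penguins are flightless.\\
(3) & Being flightless is incompatible with flying.\\
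(4) & Birds usually fly.\\
(5) & Birds usually have feathers.
\end{tabular}
\end{center}
We expect that penguins usually have feathers. RC does not conclude this, because it discards (5) together with (4). \qed
\end{example}

\noindent The \emph{inheritance-based closure} of~\cite[Section~4]{CS} recovers the conclusion. For each pair of terms $p,q$ it collects the set $\Delta_{p,q}$ of defeasible triples on paths from $p$ to $q$, and it asks whether RC derives ``a $p$ is usually a $q$'' from this set and the strict triples. The positive answers are added to the graph, and RC is applied once more. Tractability is one of the two reasons given in~\cite{CS} for choosing this construction over alternatives such as the lexicographic closure.

A path, in~\cite[Definition~4.1]{CS}, may not use a triple twice. The polynomial procedure offered for $\Delta_{p,q}$ checks only reachability and does not enforce this restriction. The restriction cannot simply be dropped: it is what gives penguins their feathers in Example~\ref{ex:intro}, as we verify in Example~\ref{ex:penguin}. We therefore keep the definition and determine its cost.

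\begin{itemize}
\item Inheritance-based entailment is \Th-complete (Theorem~\ref{th:main}).
\item For a fixed schema it lies in the Boolean hierarchy, and it can be hard for any level (Theorem~\ref{th:data}).
\item The iterated closure of~\cite[Remark~4.1]{CS} is \De-complete (Theorem~\ref{th:iter}).
\end{itemize}

\noindent Unless $\mathrm P=\mathrm{NP}$, the polynomial bounds in Lemma~4.7, Proposition~4.8, Corollary~4.9 and Remark~4.1 of~\cite{CS} therefore fail, and no other algorithm can achieve them. The tractability of RC itself is not affected.

We start from the theorem of Fortune, Hopcroft and Wyllie~\cite{FHW80} that finding two disjoint directed paths is NP-hard. It is a familiar consequence that deciding whether an edge lies on a repetition-free path is hard. Passing from this to entailment meets two obstacles. First, a triple can make $p$ exceptional only if a chain of inclusions leads to it from $p$, and that chain seems to supply one of the two paths for free. Our \emph{test} prevents this by making the second path need a triple of the chain. Second, the inclusions added during the iteration only abbreviate existing chains, so they connect nothing new. They do, however, let two paths pass where one could pass before. Our \emph{gate} uses this to make one NP query depend on the answers to earlier ones.

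Section~\ref{sec:prelim} recalls the logic and states the theorems. Section~\ref{sec:nets} encodes one satisfiability question, and Section~\ref{sec:red} combines such questions and proves the theorems. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:concl} concludes. Most lemmas are proved in the appendices.

\section{Defeasible \rdf\ Graphs}\label{sec:prelim}

\subsection{Syntax and Minimal Entailment}

\noindent All graphs are finite and ground. A \emph{defeasible graph} $G=G^{str}\cup G^{def}$ consists of strict triples $(s,r,o)$ and of defeasible triples $\dt{s,\subc,o}$ and $\dt{s,\subp,o}$. The reserved words $\subc$, $\subp$, $\mathsf{type}$, $\mathsf{dom}$, $\mathsf{range}$, $\dc$, $\dpp$ occur only as predicates. Triples whose predicate is $\mathsf{type}$ or is not reserved are \emph{data triples}. The others form the \emph{schema}.

We write $\vdash$ for derivability in the monotone calculus of~\cite[Section~2.3]{CS}. Its only rules that produce an $\subc$-triple or a $\dc$-triple are
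\begin{equation}\label{eq:rules}
\frac{(A,\subc,B)\ \ (B,\subc,C)}{(A,\subc,C)}\qquad
\frac{(A,\dc,B)}{(B,\dc,A)}\qquad
\frac{(A,\dc,B)\ \ (C,\subc,A)}{(C,\dc,B)}\qquad
\frac{(A,\dc,A)}{(A,\dc,B)}\,.
\end{equation}

For $D\subseteq G^{def}$, let $D^s$ be the set of strict versions of its triples. Put $D_0=D$. Let $D_{i+1}$ consist of the triples $\dt{x,\subc,y}\in D_i$ with $G^{str}\cup D_i^s\vdash(x,\dc,x)$ and the triples $\dt{x,\subp,y}\in D_i$ with $G^{str}\cup D_i^s\vdash(x,\dpp,x)$. The \emph{height} of $x$ as a class is
\[
h_D(x)=\min\{i\ge 0\mid G^{str}\cup D_i^s\nvdash(x,\dc,x)\},
\]
where $\min\emptyset=\infty$. Heights of properties are defined in the same way with $\dpp$. RC is called \emph{minimal entailment} in~\cite{CS} and written $\ment$. We use it only through the following description.\footnote{We continue the sequence $D_i$ past its fixed point. The semantics requires this for a class such as the penguins of~\cite[Example~3.5]{CS}, which has height $1$ although $D_1=\emptyset$. The pseudo-code of~\cite{CS} can be read as stopping one level earlier. In the graphs of our lower bounds every term of height $i>0$ is the subject of a triple in $D_i\setminus D_{i+1}$, so the two readings agree on them.}

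\begin{proposition}[{\cite[Section~3]{CS}}]\label{prop:rc}
Minimal entailment is decidable in polynomial time. Moreover, the following hold for $G^{str}\cup D$.
\begin{enumerate}
\item It minimally entails $\dt{x,\subc,y}$ iff either $h_D(x)=\infty$, or $h_D(x)=i<\infty$ and $G^{str}\cup(D_i\setminus D_{i+1})^s\vdash(x,\subc,y)$.
\item It minimally entails $(x,\dc,x)$ iff $h_D(x)=\infty$.
\item If some $D_i$ is empty, the strict triples it minimally entails are those derivable from $G^{str}$.
\end{enumerate}
The analogues of the first two items hold for properties.
\end{proposition}

\noindent Let $\Clm(G)$ be the set of minimally entailed triples over the terms of $G$ and the reserved words. We call $G$ \emph{closed} if $G^{str}$ contains every strict triple of $\Clm(G)$.

\subsection{The Inheritance-Based Closure}

\noindent As in~\cite{CS}, an input graph is first made closed, which takes polynomial time. The graphs in our lower bounds are already closed.

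\begin{definition}[{\cite[Section~4.1]{CS}}]\label{def:in}
A \emph{path} from $p$ to $q$ in a closed graph $G$ is a non-empty sequence of pairwise distinct triples of $G$, strict or defeasible, that starts with subject $p$, ends with object $q$, and in which each object is the next subject. Let $\Delta_{p,q}(G)$ be the set of defeasible triples occurring in such paths. Put
\[
G_{in}=G\cup\{\dt{p,*,q}\mid *\in\{\subc,\subp\},\ G^{str}\cup\Delta_{p,q}(G)\ment\dt{p,*,q}\},
\]
where $p,q$ range over the terms of $G$. Then $G\ient\tau$ means $G_{in}\ment\tau$, and $\Cli(G)=\Clm(G_{in})$.
\end{definition}

\noindent The operator $\Cli$ is not idempotent. Following~\cite[Remark~4.1]{CS}, the \emph{iterated closure} $\Cli^*(G)$ is the fixed point reached by applying $\Cli$ repeatedly.

Paths may use any predicate. They pass through $\dc$-triples in~\cite[Example~4.1]{CS}, and the proof of~\cite[Lemma~4.7]{CS} admits all predicates explicitly. Only our lower bounds for fixed schemas need a predicate other than $\subc$ and $\dc$.

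\begin{example}[Example~\ref{ex:intro} cont.]\label{ex:penguin}
Write $p,b,e,f,q$ for penguin, bird, flightless, flying and feathered. The five statements are
\[
(p,\subc,b),\quad(p,\subc,e),\quad(e,\dc,f),\quad\dt{b,\subc,f},\quad\dt{b,\subc,q}.
\]
Closing the graph adds $(f,\dc,e)$, $(p,\dc,f)$ and $(f,\dc,p)$. A path from $p$ to $q$ through $\dt{b,\subc,f}$ would leave $b$ twice, but only one triple enters $b$. So $\Delta_{p,q}=\{\dt{b,\subc,q}\}$. For this set $p$ has height $0$, and hence $G\ient\dt{p,\subc,q}$.

Now suppose that repetitions were allowed. The sequence
\[
(p,\subc,b),\ \dt{b,\subc,f},\ (f,\dc,p),\ (p,\subc,b),\ \dt{b,\subc,q}
\]
would put both defeasible triples into $\Delta_{p,q}$. The procedure in the proof of~\cite[Lemma~4.7]{CS} returns this larger set when it visits $b$ first. For this set $p$ has height $1$ and $b$ has height $0$. The completion would add only $\dt{p,\subc,b}$ and $\dt{p,\subc,e}$, which leave these heights unchanged. Penguins would not inherit feathers. \qed
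\end{example}

\subsection{Computational Complexity}

\noindent The class \De\ is polynomial time with an NP oracle. Its subclass \Th\ requires all queries to be asked in parallel. Level $2n$ of the \emph{Boolean hierarchy} consists of the unions of $n$ differences of NP sets~\cite{Cai88}. The whole hierarchy consists of the problems decidable in polynomial time with a constant number of NP queries~\cite{KSW87}. Hardness refers to polynomial-time many-one reductions.

The \emph{depth} of a graph with acyclic $\subc$-triples is the largest number of consecutive $\subc$-triples in it.

\begin{theorem}\label{th:main}
Deciding $G\ient\tau$ is \Th-complete. Hardness holds for closed graphs that consist of $\dc$-triples and acyclic defeasible $\subc$-triples, with depth at most $5$ and all heights at most $3$.
\end{theorem}

\begin{theorem}\label{th:data}
For a fixed schema and a fixed triple $\tau$, with the data triples as input, deciding $G\ient\tau$ is in the Boolean hierarchy. For every level of the hierarchy, some schema and some $\tau$ make the problem hard for that level.
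\end{theorem}

\begin{theorem}\label{th:iter}
Deciding $\tau\in\Cli^*(G)$ is \De-complete. Hardness holds for closed graphs that consist of $\dc$-triples and acyclic defeasible $\subc$-triples, with depth at most $6$ and all heights at most $4$.
\end{theorem}

\begin{remark}
The polynomial bound for $\ient$ remains valid if no defeasible triple lies on a directed cycle of the closed graph. Take a shortest walk from $p$ to the subject of a defeasible triple $\delta$, and a shortest walk from its object to $q$. If they shared a triple, $\delta$ would lie on a cycle. So reachability determines $\Delta_{p,q}$ in this case. Example~\ref{ex:penguin} shows how easily disjointness creates such cycles.
\end{remark}

\section{Encoding Satisfiability}\label{sec:nets}

\subsection{Nets}

\noindent We use three abbreviations.
\begin{itemize}
\item An \emph{arrow} $x\to y$ is the triple $\dt{x,\subc,y}$.
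\item A \emph{disjoint pair} $x\perp y$, with $x\ne y$, consists of $(x,\dc,y)$ and $(y,\dc,x)$.
\item A \emph{link} $x\lk y$ is a data triple $(x,\mathit{link},y)$.
\end{itemize}
We say that $x$ \emph{leads to} $y$ in a set of arrows if it contains a chain of zero or more arrows from $x$ to $y$. A \emph{shortcut} is a new arrow from the start to the end of a non-empty chain. Adding shortcuts does not change which terms lead to which.

\begin{definition}[Net]
A \emph{net} is a graph made of arrows, disjoint pairs and links, such that the arrows are acyclic and no set $\{x\}\cup\{y\mid x\to y\}$ contains both members of a disjoint pair.
\end{definition}

\begin{lemma}\label{lem:net}
Let $H$ be a net and $D\subseteq H^{def}$.
\begin{enumerate}
\item[(a)] $h_D(x)>i$ iff $x$ leads in $D_i$ to both members of a disjoint pair. The set $D_i$ consists of the arrows of $D$ whose subject has height at least $i$.
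\item[(b)] All heights are finite. If $x$ leads to $y$ in $D$, then $h_D(x)\ge h_D(y)$.
\item[(c)] $H^{str}\cup D\ment x\to y$ iff $D$ has an arrow $x'\to y$ such that $x$ leads to $x'$ in $D$ and $h_D(x)=h_D(x')$.
\item[(d)] If $c\perp\bar c$, the arrows $x\to\bar c$ and $y\to c$ are in $D$, and $x$ leads to $y$ in $D$, then $h_D(x)>h_D(y)$.
\item[(e)] $H$ is closed, and both $H_{in}$ and $\Clm(H)$ arise from $H$ by adding shortcuts.
\end{enumerate}
\end{lemma}

\noindent Links can be simulated within the schema. Let $H^\circ$ be obtained by replacing each link $x\lk y$ of $H$ by
\[
x\perp\ell,\qquad \ell\to\ell',\qquad \ell'\perp y,
\]
with two new terms $\ell,\ell'$ for each link.

\begin{lemma}\label{lem:links}
If $H$ is a net, then so is $H^\circ$. Moreover, $(H^\circ)_{in}=(H_{in})^\circ$ and $\Clm(H^\circ)=\Clm(H)^\circ$.
\end{lemma}

\subsection{The Network of a Formula}\label{sec:network}

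\noindent The following construction is that of~\cite{FHW80}, with one change: in one state of each switch, we send both paths through a common node $\mu$.

Let $\psi$ be a CNF formula with non-empty clauses over the variables $z_1,\dots,z_n$, where $n\ge1$. Take one \emph{switch} for each occurrence of a literal, and one further switch $\sigma_{j,e}$ for each $j\le n$ and $e\in\{0,1\}$. Number all switches $1,\dots,M$, and take nodes $L_0,\dots,L_M$ and $R_0,\dots,R_M$. Switch $k$ has seven nodes of its own, $\alpha^0,\alpha^1,\beta^0,\beta^1,\gamma^0,\gamma^1$ and the \emph{middle node} $\mu$. Its arcs join consecutive nodes in these six lists:
\[
\begin{array}{c|l|l|l}
e&\text{backward lane }e&\text{forward lane }e&\text{channel }e\\\hline
0&L_k,\ \beta^0,\ \alpha^0,\ L_{k-1}&R_{k-1},\ \alpha^1,\ \gamma^0,\ R_k&\gamma^1,\ \beta^1\\
1&L_k,\ \beta^1,\ \mu,\ \alpha^1,\ L_{k-1}&R_{k-1},\ \alpha^0,\ \mu,\ \gamma^1,\ R_k&\gamma^0,\ \beta^0
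\end{array}
\]
Put $Y_0=R_M$ and add nodes $Y_1,\dots,Y_K$, where $K$ is $n$ plus the number of clauses. Add the arcs needed to form the following \emph{routes}.
\begin{itemize}
\item For each $j\le n$ and $e\in\{0,1\}$, a route goes from $Y_{j-1}$ to $Y_j$. It passes in series through channel $1$ of $\sigma_{j,e}$ and through channel $1$ of every occurrence that is false when $z_j=e$.
\item For each occurrence in the $j$-th clause, a route goes from $Y_{n+j-1}$ to $Y_{n+j}$ through channel $0$ of that occurrence.
\end{itemize}
Every channel lies on at most one route. Call the resulting digraph $N(\psi)$. It always has a directed path from $R_0$ to $Y_K$.

Each node is declared \emph{narrow} or \emph{wide}. The middle nodes of occurrences are wide. The middle node $\mu_{j,e}$ of $\sigma_{j,e}$ may be of either kind, and is wide unless we say otherwise. All remaining nodes are narrow. A \emph{routing} is a pair of walks, $P$ from $L_M$ to $L_0$ and $Q$ from $R_0$ to $Y_K$, that together use each arc and each narrow node at most once.

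\begin{lemma}\label{lem:routing}
$N(\psi)$ has a routing iff $\psi$ has a satisfying assignment $(e_1,\dots,e_n)$ such that every $\mu_{j,e_j}$ is wide.
\end{lemma}

\noindent We write $N(\psi)$ as a set of links, called a \emph{network}. Every node has an entry term and an exit term. They coincide for a wide node, and for a narrow node there is a single link from the first to the second. Every arc becomes a link from an exit term to an entry term. Let $s_1,s_2$ be the entries of $L_M,R_0$, and let $t_1,t_2$ be the exits of $L_0,Y_K$.

A network is \emph{routable} if there are paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ that stay within its terms and share no triple. Such pairs of paths correspond exactly to routings.

\subsection{Tests}

\noindent A \emph{test} between terms $p$ and $q$ consists of a network $N$, four new terms $v,u,a,\bar a$, and
\begin{gather*}
v\to u,\qquad u\to a,\qquad v\to\bar a,\qquad a\perp\bar a,\qquad a\lk v,\\
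p\lk s_1,\qquad t_1\lk u,\qquad u\lk s_2,\qquad t_2\lk q.
\end{gather*}
A path that takes $u\to a$ needs $v\to u$ in order to get out again. So it must first reach $u$ through the network.

\begin{lemma}\label{lem:test}
Let $H$ be a net containing a test, and suppose that:
\begin{enumerate}
\item[(T1)] $u$ occurs in no triple other than the four displayed;
\item[(T2)] some set $X$ of terms contains $a$ but not $q$, and $v\to u$ is the only triple leaving $X$;
\item[(T3)] a path from $p$ to $q$ can enter $N$ only by $p\lk s_1$ or $u\lk s_2$, and can leave $N$ only by $t_1\lk u$ or $t_2\lk q$.
\end{enumerate}
Then $u\to a$ belongs to $\Delta_{p,q}(H)$ iff $N$ is routable.
\end{lemma}

\begin{proof}
If $N$ is routable, then
\[
p\lk s_1\cdots t_1\lk u\to a\lk v\to u\lk s_2\cdots t_2\lk q
\]
is a path. Conversely, let a path from $p$ to $q$ consist of $\pi_1$, then $u\to a$, then $\pi_2$. By (T2), $\pi_2$ contains $v\to u$. By (T1), $\pi_2$ continues with $u\lk s_2$, and $\pi_1$ ends with $t_1\lk u$. These two links cannot be used again. By (T3), the last entry of $\pi_1$ into $N$ is therefore $p\lk s_1$, and after $u\lk s_2$ the path next leaves $N$ by $t_2\lk q$. The two segments inside $N$ show that $N$ is routable.
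\end{proof}

\noindent A single test already rules out a polynomial algorithm, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:six}
Deciding $\ient$ is coNP-hard for a fixed query and a fixed schema with six defeasible triples and one disjoint pair.
\end{proposition}

\begin{proof}
Let $G$ consist of a test on $N(\psi)$ between $p$ and $q$, together with $p\to v$, $p\to y$ and $y\to q$. Lemma~\ref{lem:test} applies with $X=\{v,a,\bar a\}$. The five arrows other than $u\to a$ are in $D=\Delta_{p,q}(G)$, since there is a path from $s_2$ to $t_2$. Thus $h_D(y)=0$, and $h_D(p)>0$ iff $\psi$ is satisfiable. By Lemma~\ref{lem:net}(c), $p\to q$ is in $G_{in}$ iff $\psi$ is unsatisfiable.

For $x\in\{p,v\}$, the set $\Delta_{x,a}(G)$ contains the chain from $x$ to $a$ and the arrow $v\to\bar a$. By Lemma~\ref{lem:net}(b)--(d), no shortcut into $a$ is added, so $G_{in}$ is a net. In it $p$ has positive height and $y$ has height $0$. Hence $G_{in}\ment p\to q$ iff $p\to q$ is in $G_{in}$.
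\end{proof}

\section{Combining Tests}\label{sec:red}

\subsection{Steps, Cells and Gates}

\noindent A \emph{step} $x\Rightarrow y$ consists of two new terms $c,\bar c$ and
\[
x\to y,\qquad x\to\bar c,\qquad y\to c,\qquad c\perp\bar c,\qquad c\lk y.
\]
When its three arrows are present, $x$ is higher than $y$. Suppose that a path uses $x\to y$ and avoids $c$ and $\bar c$. We may replace this arrow by either of the \emph{detours}
\begin{equation}\label{eq:detour}
x\to y\to c\lk y\qquad\text{and}\qquad x\to\bar c\perp c\lk y.
\end{equation}
So all three arrows lie on paths with the same two ends.

\begin{definition}[Cell]
A \emph{cell} on networks $N^+$ and $N^-$ has terms $p,q,w^+,w^-$. It contains a test on $N^+$ and a test on $N^-$, both between $p$ and $q$, whose terms carry the signs $+$ and $-$. It also contains
\[
p\Rightarrow w^-,\qquad w^-\Rightarrow v^-,\qquad p\to w^+,\qquad w^+\Rightarrow v^+,\qquad w^+\to q.
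\]
The cell has \emph{fired} in a graph if that graph contains the shortcut $p\to q$.
\end{definition}

\noindent We will see that a cell fires when $N^+$ is routable and $N^-$ is not. To pass this outcome on, we give the cell a further term $\bar q$ with $q\perp\bar q$.

\begin{definition}[Gate]
A \emph{gate} controlled by a cell with terms $p,q,\bar q$ has new terms $g,m,g',b_0,\dots,b_3$ and consists of
\[
g\to m\to g',\qquad m\to p,\qquad m\to\bar q,\qquad g\Rightarrow b_3\Rightarrow b_2\Rightarrow b_1\Rightarrow b_0,\qquad b_3\lk g.
\]
The gate is \emph{open} in a graph that contains the shortcut $g\to g'$, and \emph{shut} otherwise.
\end{definition}

\noindent A gate takes the place of a node $\mu_{j,e}$ in a network, with entry $g$ and exit $g'$. All its new terms, including those of its steps, count as terms of that network. We now define two nets. Their components share no terms except as stated.

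\begin{definition}[Parallel net]
Given CNF formulas $\psi_1^+,\psi_1^-,\dots,\psi_n^+,\psi_n^-$, take for each $i$ a cell on $N(\psi_i^+)$ and $N(\psi_i^-)$. The cells share the term $q$. Add a term $t$ and, for every $i$, an arrow $t\to p_i$ to the term $p$ of the $i$-th cell. There are no gates and no term $\bar q$.
\end{definition}

\begin{definition}[Sequential net]
Let $\varphi$ be a CNF formula over $z_1,\dots,z_n$. Take a cell $C_{i,e}$, with its own $q$ and $\bar q$, for each $i\le n$ and $e\in\{0,1\}$. Let $N_{i,e}$ be the network $N(\varphi\wedge(z_i=e))$ in which, for all $j<i$ and $f\in\{0,1\}$, the node $\mu_{j,f}$ is a gate controlled by $C_{j,f}$. The cells use separate copies of the following networks:
\[
\begin{array}{c|c|c}
&N^+&N^-\\\hline
C_{i,1}&N_{i,1}&N(z_1\wedge\neg z_1)\\
C_{i,0}&N_{i,0}&N_{i,1}
\end{array}
\]
\end{definition}

\noindent Both nets can be built in polynomial time. Their longest chains are $t,p,w,v,u,a$ and $g,m,p,w,v,u,a$, so their depths are at most $5$ and $6$.

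\subsection{The Effect of One Round}

\noindent The closure adds shortcuts besides those we intend, and we must show that they do no harm. Let $G$ be a parallel or a sequential net. Call the terms $u$ and $a$ of all tests, and the terms $c$ of all steps, \emph{guarded}.

\begin{definition}[Regular graph]
A graph is \emph{regular} if it arises from $G$ by adding shortcuts, none of which ends in a guarded term. If $G$ is sequential, we also require that any shortcut ending in the term $q$ of a cell is the arrow $p\to q$ of that cell.
\end{definition}

\begin{lemma}\label{lem:regular}
A regular graph $H$ is a net, and both $H_{in}$ and $\Clm(H)$ are regular.
\end{lemma}

\noindent The \emph{own arrows} of a cell are its arrows in $G$, not counting those of gates.

\begin{lemma}\label{lem:heights}
Let $H$ be regular. Suppose that $D\subseteq H^{def}$ contains all own arrows of a cell, except possibly $u^+\to a^+$ and $u^-\to a^-$. Let $\lambda^\pm$ be $1$ if $u^\pm\to a^\pm$ is in $D$, and $0$ otherwise. Then
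\[
h_D(u^\pm)=0,\qquad h_D(v^\pm)=\lambda^\pm,\qquad h_D(w^\pm)=\lambda^\pm+1,\qquad h_D(p)=\lambda^-+2.
\]
Now let $D=H^{def}$. In the parallel case, $h_D(t)=3$. In the sequential case, every gate has $h_D(g)=4$, and $h_D(m)$ is $4$ if the controlling cell has fired in $H$ and $3$ otherwise.
\end{lemma}

\noindent The two halves of a round therefore have separate roles. The completion fires cells, and RC opens gates.

\begin{lemma}\label{lem:round}
Let $H$ be regular.
\begin{enumerate}
\item[(a)] A network is routable in $H$ iff its digraph has a routing when open gates count as wide and shut gates as narrow.
\item[(b)] A cell that has not fired in $H$ has fired in $H_{in}$ iff, in $H$, its network $N^+$ is routable and its network $N^-$ is not.
\item[(c)] $H_{in}$ has the same open gates as $H$.
\item[(d)] $\Clm(H)$ has the same fired cells as $H$. A gate that is shut in $H$ is open in $\Clm(H)$ iff its controlling cell has fired in $H$.
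\end{enumerate}
\end{lemma}

\subsection{Inheritance-Based Entailment}

\noindent We reduce from the following problem: given CNF formulas $\psi_i^+,\psi_i^-$ for $i=1,\dots,n$, is there an $i$ such that $\psi_i^+$ is satisfiable and $\psi_i^-$ is not? This problem is \Th-complete~\cite{Wag87,BH91}. For fixed $n$ it is complete for level $2n$ of the Boolean hierarchy~\cite{Cai88}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
A path has at most $|G|$ triples, so the question whether $\delta\in\Delta_{p,q}(G)$ is in NP. Ask it in parallel for all $\delta$, $p$ and $q$. Given the answers, Proposition~\ref{prop:rc} lets us compute $G_{in}$ and decide the query in polynomial time. This proves membership in \Th.

For hardness, let $G$ be the parallel net. By Lemmas~\ref{lem:routing} and~\ref{lem:round}, the $i$-th cell has fired in $G_{in}$ iff $\psi_i^+$ is satisfiable and $\psi_i^-$ is not. We claim that $G\ient t\to q$ iff some cell has fired in $G_{in}$.

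The graph $G_{in}$ is regular. With all its arrows present, $t$ and every $p_i$ have height $3$, and every $w_i^+$ has height $2$. By Lemma~\ref{lem:net}(c), $G_{in}\ment t\to q$ iff $G_{in}$ contains $t\to q$ or some $p_i\to q$. It remains to exclude $t\to q$ when no cell fires.

Let $D=\Delta_{t,q}(G)$. No triple enters $t$, none leaves $q$, and the cells share only $q$. Hence the arrows of $D$ within the $i$-th cell are exactly those of $\Delta_{p_i,q}(G)$. If that cell does not fire, Lemma~\ref{lem:net}(b),(c) gives $h_D(t)\ge h_D(p_i)>h_D(w_i^+)$. If this holds for every $i$, then $t\to q$ is not added. The claim follows.

Finally, replace $G$ by $G^\circ$. Lemma~\ref{lem:links}, applied to $G$ and then to $G_{in}$, shows that the answer is unchanged. The graph $G^\circ$ has the form required by the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:data}]
In the parallel net, the networks consist of links, which are data triples. The schema and the query depend only on $n$. Fixing $n$ in the preceding reduction, and keeping the links, gives hardness for level $2n$.

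For the upper bound, fix a schema. A constant number of NP queries determines $\Delta_{p,q}$ for all terms $p,q$ of that schema. Suppose that $p$ or $q$ is not such a term. Then $(p,\subc,q)$ is not derivable, whichever defeasible triples are made strict. So $\dt{p,\subc,q}$ is added iff $p$ has infinite height for $\Delta_{p,q}$. By induction, $D\subseteq D'$ implies $D_i\subseteq D_i'$ for all $i$. Thus infinite height for $\Delta_{p,q}$ implies infinite height for $G^{def}$, which puts $(p,\dc,p)$ in the closed strict part. Conversely, this triple makes the height infinite for every $D$. These pairs therefore need no oracle, and the same holds for $\subp$. The rest of the computation is polynomial.
\end{proof}

\subsection{The Iterated Closure}

\noindent By Krentel's theorem~\cite{Kre88}, the following problem is \De-complete: given a CNF formula $\varphi$ over $z_1,\dots,z_n$ and an index $k$, decide whether $\varphi$ is satisfiable and its lexicographically greatest satisfying assignment has $z_k=1$.

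\begin{proof}[Proof of Theorem~\ref{th:iter}]
One application of $\Cli$ takes polynomial time with an NP oracle. The graphs increase, and there are only polynomially many triples over the terms of $G$. This proves membership in \De.

For hardness, let $G^{(0)}$ be the sequential net of $\varphi$, and put $G^{(r+1)}=\Cli(G^{(r)})$. All these graphs and their completions are regular by Lemma~\ref{lem:regular}. By Lemma~\ref{lem:round}(c),(d) and induction, the open gates of $G^{(r)}$ are exactly those controlled by cells that have fired in $G^{(r)}$.

If $\varphi$ is unsatisfiable, no network $N^+$ is ever routable and no cell fires. Otherwise, let $(e_1,\dots,e_n)$ be its greatest satisfying assignment. We show by induction on $r$ that the fired cells of $G^{(r)}$ are the $C_{i,e_i}$ with $i\le\min(r,n)$. This holds for $r=0$. Assume it for $r$, and apply Lemmas~\ref{lem:routing} and~\ref{lem:round} to $G^{(r)}$.
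\begin{description}
\item[Case $i>r+1$.] In $N_{i,e}$, both $\mu_{r+1,0}$ and $\mu_{r+1,1}$ are shut gates. The network is not routable, so $C_{i,e}$ does not fire.
\item[Case $i\le r+1$.] For each $j<i$, the gate $\mu_{j,f}$ is open iff $f=e_j$. So $N_{i,e}$ is routable iff $(e_1,\dots,e_{i-1},e)$ extends to a satisfying assignment. If $e_i=1$, then $N_{i,1}$ is routable, and only $C_{i,1}$ meets the condition for firing. If $e_i=0$, then $N_{i,0}$ is routable and, by maximality, $N_{i,1}$ is not. In that case only $C_{i,0}$ meets the condition.
\end{description}
This completes the induction. The arrow $p\to q$ of $C_{k,1}$ therefore belongs to $\Cli^*(G^{(0)})$ iff $\varphi$ is satisfiable and $e_k=1$. By Lemma~\ref{lem:links}, applied to both halves of every round, the same is true of $(G^{(0)})^\circ$. Its heights are at most $4$ by Lemma~\ref{lem:heights}.
\end{proof}

\section{Related Work}\label{sec:rel}

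\noindent The closest work is~\cite{CS}, whose definitions we have used. Its procedure for $\Delta_{p,q}$ is adapted from~\cite{CS13}, where the inheritance-based approach was introduced. The approach is also presented as a tractable refinement of RC for $\mathcal{EL}_\bot$ in~\cite{CSM19}. Those two papers use \emph{ducts}, which generalise paths, in nets obtained by translating a knowledge base. Our theorems concern the RDFS construction only. The recent tractability results for DL-Lite in~\cite{CS26} are about RC.

Selman and Levesque~\cite{SL93} proved NP-hardness for Touretzky's path-based inheritance. Their result concerns a different consequence relation, in which paths conflict with and preempt one another. In the closure studied here, RC resolves conflicts in polynomial time, and all the difficulty lies in selecting the relevant triples.

Eiter and Lukasiewicz~\cite{EL00} showed that lexicographic entailment is \De-complete even for Horn defaults. By Theorem~\ref{th:iter}, the iterated closure has the same complexity, although its language has no conjunction. Hardness results for lightweight description logics under other non-monotonic semantics can be found in~\cite{BFS11,BES19}.

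The switches and routes of Section~\ref{sec:network}, and the induction along the switches, are due to Fortune, Hopcroft and Wyllie~\cite{FHW80}. Their theorem also underlies the hardness of regular path queries when nodes~\cite{MW95} or edges~\cite{MNT20} may not be repeated. We add the middle node, the tests that turn paths into heights, and the cells and gates that compose queries.

\section{Brief Conclusions}\label{sec:concl}

\noindent\textbf{Contribution.} With paths as in~\cite[Definition~4.1]{CS}, inheritance-based entailment for defeasible \rdf\ is \Th-complete and its iteration is \De-complete. Acyclic inclusions, constant depth and a constant number of ranks do not lower these bounds. Fixing the schema places inheritance-based entailment in the Boolean hierarchy, but does not make it polynomial unless $\mathrm P=\mathrm{NP}$.

\medskip
\noindent\textbf{Future Work.} Our results do not exclude a different notion of relevant triple that is computable in polynomial time and treats Example~\ref{ex:penguin} as intended. Finding a principled one is the natural next step. It also remains to examine whether the reductions carry over to the ducts of~\cite{CS13,CSM19}.

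\appendix

\section{Proofs for Section~\ref{sec:nets}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
A net has no $\subp$-, $\mathsf{type}$-, $\mathsf{dom}$-, $\mathsf{range}$- or $\dpp$-triples, so only the rules~\eqref{eq:rules} apply. In particular, an $\subc$-triple is derivable iff it joins the ends of a non-empty chain.

(a) Let $U(x)$ be the set of terms to which $x$ leads in $D_i$. If $H^{str}\cup D_i^s\vdash(x,\dc,y)$, then $U(x)\cup U(y)$ contains a disjoint pair. Indeed, this holds for the triples of $H^{str}$, and each of the three rules for $\dc$ preserves it. Conversely, let $c,\bar c\in U(x)$ with $c\perp\bar c$. The rules give, in turn, $(x,\dc,\bar c)$, $(\bar c,\dc,x)$ and $(x,\dc,x)$. Since the sets $D_i$ decrease, the first claim follows. The second follows from the definition of $D_i$ by induction.

(b) We prove finiteness by induction along the acyclic arrows. Suppose that all terms other than $x$ to which $x$ leads have height at most $j$. None of their arrows is in $D_{j+1}$. So in $D_{j+1}$ the term $x$ leads only to itself and to objects of its own arrows. These contain no disjoint pair, whence $h_D(x)\le j+1$.

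Next, let $x\to y$ be in $D$ and put $i=h_D(x)$. This arrow is in $D_i$, so in $D_i$ the term $x$ leads to everything that $y$ leads to. By (a), $h_D(y)\le i$. The claim for chains follows.

(c) Put $i=h_D(x)$. By (a) and Proposition~\ref{prop:rc}, entailment holds iff $D$ has a non-empty chain from $x$ to $y$ all of whose subjects have height $i$. By (b), it suffices that the last subject has height $i$.

(d) Put $i=h_D(y)$. By (a) and (b), the chain from $x$ to $y$ and the two given arrows are in $D_i$. Hence $h_D(x)>i$.

(e) Heights are finite, so $D_i$ is eventually empty. The strict part is symmetric in $\dc$ and contains neither $\subc$-triples nor triples $(x,\dc,x)$. Nothing new is derivable from it, so $H$ is closed by Proposition~\ref{prop:rc}. Every term has height $0$ as a property, and no $\subp$-triple is derivable, so no defeasible $\subp$-triple is entailed. By (c), each new arrow is a shortcut.
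\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
No old term leads to a new one. A new term $\ell$ leads only to $\ell$ and $\ell'$, and $\ell'$ leads only to itself. So no term leads to both members of a new disjoint pair. It follows that $H^\circ$ is a net, that no shortcut involves a new term, and that the new triples affect neither heights of old terms nor entailments between old terms. This proves the claim for $\Clm$.

Consider a path between old terms of $H^\circ$. It can visit the terms that replace $x\lk y$ in three ways: by an excursion $x,\ell,x$, by an excursion $y,\ell',y$, or by a crossing $x,\ell,\ell',y$. The crossing occurs at most once. Delete the excursions and replace the crossings by links. If the path contains an old arrow, the result is a path of $H$ with the same ends and the same old arrows. Conversely, each link on a path of $H$ can be replaced by its crossing. Thus $\Delta_{p,q}(H^\circ)\cap H^{def}=\Delta_{p,q}(H)$ for old $p,q$, which proves the claim for the completion.
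\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Suppose that $(e_1,\dots,e_n)$ is such an assignment. Give state $1$ to the switches $\sigma_{j,e_j}$ and to the false occurrences, and state $0$ to all other switches. In each switch, let $P$ and $Q$ follow the backward and the forward lane of its state. In state $e$ these lanes avoid channel $e$. They meet only in state $1$, at the middle node, which is then wide. From $R_M$, continue $Q$ along the route for $z_j=e_j$ for every $j$, and then along the route of a true occurrence in every clause. This is a routing.

Conversely, let $P,Q$ be a routing. We claim that if $P$ visits $L_{k-1}$ and $Q$ visits $R_{k-1}$, then for some $e$ the walk $P$ arrives along backward lane $e$ of switch $k$, and $Q$ departs along forward lane $e$.

The predecessor of $L_{k-1}$ on $P$ is some $\alpha^e$. As this node is narrow, the successor of $R_{k-1}$ on $Q$ is $\alpha^{1-e}$. The walk $P$ cannot reach $\alpha^e$ from $R_{k-1}$, and $Q$ cannot leave $\alpha^{1-e}$ for $L_{k-1}$.
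\begin{description}
\item[Case $e=0$.] Then $P$ comes from $\beta^0$, and $Q$ goes to $\gamma^0$.
\item[Case $e=1$.] Then $P$ comes from $\mu$, and $Q$ goes to $\mu$. So $\mu$ is wide. Since $\alpha^0$ lies on $Q$, the walk $P$ enters $\mu$ from $\beta^1$. Since $\alpha^1$ lies on $P$, the walk $Q$ leaves $\mu$ for $\gamma^1$.
\end{description}
In both cases $\beta^e$ lies on $P$ and $\gamma^e$ lies on $Q$. The only in-neighbours of $\beta^e$ are $\gamma^e$ and $L_k$, and the only out-neighbours of $\gamma^e$ are $\beta^e$ and $R_k$. So $P$ comes from $L_k$ and $Q$ goes to $R_k$. This proves the claim. By induction from $k=1$, every switch has a state $e$, and $Q$ runs through the corresponding forward lanes to $R_M$.

After $R_M$, the walk $Q$ can enter channel $e$ of a switch only if the switch has state $e$. Otherwise the first node $\gamma^{1-e}$ of that channel has already been used. From $\gamma^{1-e}$ it must go to $\beta^{1-e}$, because $R_k$ has been used. It must then continue along the route. For $e=1$, the only alternative is $\alpha^0$, which has been used. For $e=0$, the only alternative is $\mu$, whose out-neighbours $\alpha^1$ and $\gamma^1$ have both been used.

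Hence $Q$ follows one route for each variable and one for each clause. The former define an assignment $(e_1,\dots,e_n)$. Each $\sigma_{j,e_j}$ has state $1$, so $\mu_{j,e_j}$ is wide. Each false occurrence has state $1$, and each clause has an occurrence in state $0$. So the assignment satisfies $\psi$.
\end{proof}

\section{Proofs for Section~\ref{sec:red}}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Shortcuts preserve acyclicity. The disjoint pairs are $a\perp\bar a$, $c\perp\bar c$ and, in the sequential case, $q\perp\bar q$. Their members have no outgoing arrows. In $H$, the only arrow into $a$ starts at $u$, which does not lead to $\bar a$. The only arrow into the term $c$ of a step $x\Rightarrow y$ starts at $y$, which does not lead to $\bar c$. In the sequential case, the arrows into $q$ start at $w^+$ or $p$, and neither leads to $\bar q$. So $H$ is a net.

By Lemma~\ref{lem:net}(e), both operations add only shortcuts. Let $x\to y$ be a shortcut that regularity forbids. It suffices to show that $H^{str}\cup D$ does not minimally entail it for any $D$ with $\Delta_{x,y}(G)\subseteq D\subseteq H^{def}$. This covers both $D=\Delta_{x,y}(H)$ and $D=H^{def}$. Note that $D$ contains every chain of $G$ from $x$ to $y$. By Lemma~\ref{lem:net}(c), we need $h_D(x)>h_D(x')$ for each arrow $x'\to y$ of $D$. In every case we obtain this from Lemma~\ref{lem:net}(b),(d).
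\begin{description}
\item[Case $y=a$.] Here $x'=u$, and a chain of $G$ from $x$ to $a$ ends with $v\to u\to a$. Replacing this ending by $v\to\bar a\perp a$ shows that $v\to\bar a$ is in $D$. So $h_D(x)\ge h_D(v)>h_D(u)$.
\item[Case $y=c$.] Let $x''\Rightarrow x'$ be the step of $c$. In both constructions, $x''\to x'$ is the only arrow of $G$ into $x'$. So a chain of $G$ from $x$ to $c$ ends with $x''\to x'\to c$. Replacing this ending by $x''\to\bar c\perp c$ shows that $x''\to\bar c$ is in $D$. So $h_D(x)\ge h_D(x'')>h_D(x')$.
\item[Case $y=u$.] Here $x'=v$, and a chain of $G$ from $x$ to $u$ ends with $w\to v\to u$. By the detours~\eqref{eq:detour}, all arrows of the step $w\Rightarrow v$ are in $D$. So $h_D(x)\ge h_D(w)>h_D(v)$.
\item[Case $y=q$, with $G$ sequential.] Here $x'\in\{p,w^+\}$, and $x$ is the term $g$ or $m$ of a gate controlled by this cell. The chain from $x$ to $q$ ends with $m\to p\to w^+\to q$. Replacing this ending by $m\to\bar q\perp q$ shows that $m\to\bar q$ is in $D$. So $h_D(x)\ge h_D(m)>h_D(x')$. \qedhere
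\end{description}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heights}]
The stated values are lower bounds by Lemma~\ref{lem:net}(b),(d).

For the upper bounds, suppose that $h_D(x)>i$. Then $x$ leads in $D_i$ to both members of a disjoint pair. It is not itself a member, because members have no outgoing arrows. So $D$ has an arrow into the unbarred member whose subject has height at least $i$. Define the \emph{value} of a pair as one plus the largest height of the subject of an arrow of $D$ into its unbarred member, or as $0$ if there is no such arrow. We have shown that $h_D(x)$ is at most the largest value of a pair to both of whose members $x$ leads in $G$. If there is no such pair, $h_D(x)=0$.

The term $u^\pm$ leads to no pair and has height $0$. The term $v^\pm$ leads only to the pair of its test, which has value $\lambda^\pm$. The term $w^\pm$ leads in addition to the pair of $w^\pm\Rightarrow v^\pm$, of value $\lambda^\pm+1$. The term $p$ leads to these pairs and to that of $p\Rightarrow w^-$, of value $\lambda^-+2\ge\lambda^++1$.

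Now let $D=H^{def}$, so that all $\lambda^\pm$ equal $1$. The term $t$ leads only to pairs of value at most $3$. The term $m$ of a gate leads to such pairs and to $q\perp\bar q$. The latter has value $h_D(p)+1=4$ if the cell has fired, and $h_D(w^+)+1=3$ otherwise. Finally, $h_D(b_k)=k$ by induction on $k$, so every pair to which $g$ leads has value at most $4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In the sequential case, give \emph{level} $i$ to the terms of $C_{i,e}$ and of its networks. The only triples of $H$ between different cells are arrows from the terms $g,m$ of a gate into its controlling cell, which has a lower level. So a path that takes such an arrow never returns to the level it left.

(a) A path within a network can enter a gate only at $g$ and leave it only at $g'$. If the gate is shut, $m\to g'$ is the only triple into $g'$, so the gate can be traversed once in total. If it is open, $g\to m\to g'$ and $g\to g'$ are two disjoint traversals. No routing needs more, because a middle node has two incoming arcs. The rest of the network contains no arrows and so gains no shortcuts.

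(b) We first check the hypotheses of Lemma~\ref{lem:test} for each test of the cell. The term $u$ is guarded and leads only to itself and $a$, which gives (T1). For (T2), take $X=\{v,a,\bar a,c,\bar c\}$, where $c,\bar c$ belong to the step $w\Rightarrow v$. For (T3), no term outside the network leads to a term inside it, so no shortcut enters it. Arrows leaving the network go to a lower level, from which $q$ cannot be reached.

Let $D=\Delta_{p,q}(H)$. By Lemma~\ref{lem:test}, $u^\pm\to a^\pm$ is in $D$ iff $N^\pm$ is routable. All other own arrows of the cell are in $D$. Indeed, they lie on $p\to w^+\to q$, on the paths
\[
p\to w^\pm\to v^\pm\to u^\pm\lk s_2\cdots t_2\lk q,
\]
or on variants of these paths obtained by taking a detour~\eqref{eq:detour} or by inserting the loop $v^\pm\to\bar a^\pm\perp a^\pm\lk v^\pm$.

As the cell has not fired, $w^+\to q$ is the only arrow into $q$ to whose subject $p$ leads. By Lemmas~\ref{lem:net}(c) and~\ref{lem:heights}, the arrow $p\to q$ is added iff $\lambda^++1=\lambda^-+2$. This means that $\lambda^+=1$ and $\lambda^-=0$.

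(c) Consider a shut gate and let $D=\Delta_{g,g'}(H)$. The path $g\to b_3\lk g\to m\to g'$ and its detours put the arrows of $g\Rightarrow b_3$ into $D$. So $h_D(g)\ge1$. Every arrow from $m$ other than $m\to g'$ goes to a lower level and is not in $D$. So $h_D(m)=0$, and by Lemma~\ref{lem:net}(c) the gate stays shut.

(d) Let $D=H^{def}$. Every cell has $h_D(p)=3>2=h_D(w^+)$, so by Lemma~\ref{lem:net}(c) no further cell fires. By the same lemma, a shut gate opens iff $h_D(m)=h_D(g)$. By Lemma~\ref{lem:heights}, this holds iff its controlling cell has fired in $H$.
\end{proof}

\end{document}
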